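# Matching Stochastic Gradient Descent in Cube-Root Parallel Time for Convex Losses with Bounded Hessian Trace

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent (SGD) minimizes a $\lambda$-regularized smooth convex loss by evaluating gradients one after another. Accelerated minibatching arranges these evaluations in about $\sqrt\kappa$ parallel rounds, where $\kappa$ is the condition number. We show that a bound $\tau\lambda$ on the *trace* of each example's Hessian can allow much more parallelism. Up to logarithmic factors, our algorithm takes $\tau^{1/3}$ rounds, and whenever this is below $\sqrt\kappa$ it evaluates no more gradients than SGD. It evaluates each example at up to two points and is analyzed in exact arithmetic.

For linear predictors with bounded features we have $\tau=\kappa$, and the total arithmetic also matches that of SGD. With any convex Lipschitz loss, including the hinge loss, the worst-case accuracy of $T$ steps of SGD is then reached in parallel time $\tilde O(T^{1/3})$ with $\tilde O(Td)$ operations in dimension $d$.

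We also prove a matching lower bound for the general class. In high dimension, with polynomially many local queries per round, $\min\{\sqrt\kappa,\tau^{1/3}\}$ rounds are necessary up to logarithmic factors.

## 1 Introduction

How many machines can share the work of SGD without wasting it? Zinkevich, Weimer, Smola and Li [1] proposed averaging independent runs. They showed that SGD with learning rate $\eta$ contracts to a stationary distribution in about $1/(\eta\lambda)$ steps. Their error bound for $G$-Lipschitz losses contains a term $2\eta G^2$ that averaging does not reduce. Thus the bound certifies error $G^2/(\lambda T)$ only after about $T$ sequential steps, however many machines take part. Better guarantees for averaging use higher-order smoothness [2].

Three later lines of work are closest to ours.

- **Minibatching** [3] and its accelerated version [4, 5] keep the gradient count of SGD and take about $\kappa$ and $\sqrt\kappa$ rounds. Without regularization, acceleration processes $T$ examples in $T^{1/4}$ rounds, which remains the benchmark in recent work [6]. For general smooth losses in high dimension it cannot be improved [7, 8, 9].
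- **Gaussian smoothing with higher-order acceleration** minimizes Lipschitz functions in $\tilde O(d^{1/3}\epsilon^{-2/3})$ query rounds [10]. Later work reduced the gradient count [11] and the arithmetic depth [12]. These bounds grow polynomially with the dimension.
- **Dimension-free cube roots** are known for particular problems. Liu et al. [13] obtain one for the full-gradient complexity of quadratics with bounded trace. Karmarkar, O'Carroll and Sidford [14] improve on the parallel depth of accelerated methods for separating a given data set with a margin, where the corresponding exponent is $2/3$ in the inverse margin.

Our starting point is the proof of Lemma 3 in [1]. It observes that one example of a linear model has curvature in only one direction. The trace of its Hessian therefore equals its largest eigenvalue. We show that, for stochastic convex problems in general, a trace bound yields a cube-root number of rounds at the gradient cost of SGD, and that the exponent is optimal. No third derivative is assumed.

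The table gives worst-case costs of reaching error $G^2/(\lambda T)$ with a linear predictor, without logarithmic factors.

| Method | Rounds, smooth loss ($\kappa\le T$) | Rounds, hinge loss | Gradients |
|---|---|---|---|
| SGD | $T$ | $T$ | $T$ |
| Averaging $k$ runs [1] | $T$ | not covered | $kT$ |
| Minibatching | $\kappa$ | $T$ | $T$ |
| Accelerated minibatching | $\kappa^{1/2}$ | $T^{1/2}$, after smoothing | $T$ |
| This paper | $\kappa^{1/3}$ | $T^{1/3}$ | $T$ |

Several ingredients are borrowed. The outer loop is Monteiro–Svaiter acceleration [15] over small balls [16], with the momentum damping of [17]. Hessian stability under Gaussian smoothing is from [12], and the recursive gradient estimate is SARAH [18]. Our contributions are a way to carry out each ball step within the budget of SGD, and a hard function whose Hessian has small trace everywhere.

## 2 Formalism

Examples $i$ are drawn independently from a fixed distribution. We minimize over $w\in\mathbb R^d$

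$$c(w)=\frac\lambda2\|w\|^2+f(w),\qquad f(w)=\mathbf E_i[f^i(w)].$$

Let $w^*$ be the minimizer. For known numbers $1\le\kappa\le\tau$ and $\sigma$, we assume:

1. Every $f^i$ is convex, and $\nabla f^i$ is Lipschitz with constant $H=\kappa\lambda$.
2. Every $f^i$ satisfies $\operatorname{tr}\nabla^2f^i\le\tau\lambda$ almost everywhere.
3. $\mathbf E\|\nabla f^i(w^*)-\nabla f(w^*)\|^2\le\sigma^2$.

Consider a linear predictor $f^i(w)=L(y^i,w\cdot x^i)$ with $\|x^i\|\le1$ and $0\le L''\le H$. Its Hessian has rank at most one, so we may take $\tau=\kappa$. For multiclass logistic regression and other log-linear models, the Hessian is a covariance matrix of the features. The largest squared feature norm then bounds both its norm and its trace.

Under assumptions 1 and 3, SGD reaches expected error $\epsilon$ in $\tilde O(T)$ steps [19], where

$$T=\kappa+\frac{\sigma^2}{\lambda\epsilon}.$$

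A *round* is a set of gradient evaluations chosen using only the answers from earlier rounds. A sampled example may be evaluated at two points. *Parallel time* is the depth of the whole computation, counting a gradient evaluation as one step. Arithmetic is exact and includes square roots and Gaussian and uniform sampling. The notation $\tilde O$ hides fixed powers of logarithms of $d$, $\tau$, $T$, the inverse relative accuracy, the inverse failure probability and, for a finite data set, its size.

### 2.1 The Algorithm

The algorithm repeatedly halves a bound $\Delta$ on the error. For a given $\Delta$ and a sufficiently large absolute constant $C_0$, set

$$K=\left\lceil\big(2^{14}\tau\ln(1+\kappa)\big)^{1/3}\right\rceil,\qquad N=512K,\qquad \mu=\lambda K^2,$$

$$\rho^2=\frac{\Delta}{8\tau\lambda},\qquad r^2=\frac{256\Delta}{K\mu},\qquad b=\left\lceil\frac{C_0}{K}\Big(\kappa+\frac{\sigma^2}{\lambda\Delta}\Big)\right\rceil. \tag{1}$$

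With $\xi$ a standard Gaussian vector, define

$$\tilde f(w)=\mathbf E[f(w+\rho\xi)],\qquad \tilde c(w)=\frac\lambda2\|w\|^2+\tilde f(w).$$

A *gradient sample* at $w$ is $\lambda w+\nabla f^i(w+\rho\xi)$ for fresh $i$ and $\xi$. Its mean is $\nabla\tilde c(w)$.

The subroutine Ball$(y)$, given in Appendix D, approximately minimizes $\tilde c(p)+\frac\mu2\|p-y\|^2$ over $\|p-y\|\le r$. It returns the point $p$ and a weight $\gamma\in(0,1]$, which is below one only if the constraint binds.

**Algorithm 1** Epoch$(w_0,\Delta)$

1. Set $z_0=w_0$.
2. For $t=0,\dots,N-1$:
   - Set $y_t=w_t+(z_t-w_t)/K$ and $(p,\gamma)=\mathrm{Ball}(y_t)$.
   - Let $\hat g$ be the average of $b$ gradient samples at $p$.
   - Set $w_{t+1}=(1-\gamma)w_t+\gamma p$ and $z_{t+1}=z_t-\gamma\hat g/(\lambda K)$.
3. Return $\frac1N\sum_{t<N}w_t$.

**Algorithm 2** Train$(w_0,\Delta_0,\epsilon)$

1. Set $w=w_0$ and $\Delta=\Delta_0$.
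2. While $\Delta>\epsilon$:
   - Run logarithmically many independent copies of Epoch$(w,\Delta)$ in parallel.
   - Replace $w$ by the output selected in Lemma 14, and halve $\Delta$.
3. Return $w$.

The cost balances for the following reason. An epoch has $O(K)$ steps, so each step can afford about $\kappa/K$ gradients. Only Hessian eigenvalues above $\mu$ need preconditioning, and the trace bound allows at most $K$ of them. Probing one direction takes about $H/\mu=\kappa/K^2$ gradients. The product is $\kappa/K$, as required.

### 2.2 Guarantees

**Theorem 1** *Suppose that assumptions 1–3 hold, $c(w_0)-c(w^*)\le\Delta_0$ and $0<\epsilon\le\Delta_0$. With probability at least $1-\delta$, Algorithm 2 returns $w$ with $c(w)-c(w^*)\le\epsilon$. It uses*

- *$\tilde O(\tau^{1/3})$ rounds and parallel time,*
- *$\tilde O(T+\tau^{2/3})$ gradient evaluations, and*
- *$\tilde O((T+\tau)d)$ other operations.*

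**Corollary 2** *Let $f^i(w)=L(y^i,w\cdot x^i)$ with $\|x^i\|\le1$. Suppose that $L$ is convex and $G$-Lipschitz in its second argument, and can be evaluated in constant time. For every $T\ge1$, error $G^2/(\lambda T)$ is reached with probability $1-\delta$, using $\tilde O(Td)$ operations and parallel time $\tilde O(T^{1/3})$.*

**Corollary 3** *Suppose that $f$ is the average of $m$ given examples satisfying assumptions 1 and 2. Then Theorem 1 holds with $T$ replaced by $m+\kappa$, for an algorithm that revisits examples. All costs are polylogarithmic in $\Delta_0/\epsilon$.*

**Corollary 4** *Suppose that each $f^i$ is convex, with Lipschitz gradient and $\operatorname{tr}\nabla^2f^i\le H$. Suppose also that the gradient variance is at most $\sigma^2$ everywhere, and that $f$ has a minimizer of norm at most $D$. For $\epsilon\le HD^2$, the unregularized $f$ can be minimized to error $\epsilon$ with probability $1-\delta$, using $\tilde O((HD^2/\epsilon)^{1/3})$ rounds and $\tilde O(HD^2/\epsilon+\sigma^2D^2/\epsilon^2)$ gradients.*

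For the lower bound, a *local query* at $w$ may return any information determined by $f$ on arbitrarily small neighborhoods of $w$. This includes its value and all existing derivatives. Queries may have arbitrarily large norm.

**Theorem 5** *There is an absolute constant $c_0>0$ with the following property. Let $\lambda>0$, $1\le\kappa\le\tau\le d$ and $Q\ge2$. Consider a randomized algorithm that makes at most $Q$ local queries per round and uses fewer than*

$$\left\lfloor c_0\min\Big\{\sqrt\kappa,\ \Big(\frac{\tau}{\ln(Q\tau)}\Big)^{1/3}\Big\}\right\rfloor \tag{2}$$

*rounds. There is a problem with a single example, satisfying assumptions 1–3 with $\sigma=0$, on which its output $w$ has $c(w)-c(w^*)>(c(0)-c(w^*))/\kappa$ with probability at least $3/4$.*

### 2.3 Discussion of the Bounds

If $\tau^{1/3}\le\sqrt\kappa$, then $\tau^{2/3}\le T$, so Theorem 1 uses $\tilde O(T)$ gradients. Otherwise accelerated minibatching [5] uses $\tilde O(T)$ gradients in $\tilde O(\sqrt\kappa)$ rounds. By Theorem 5, the better of the two has the optimal worst-case number of rounds up to logarithms. This holds even against methods that use polynomially more queries and unlimited computation.

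When $\tau=O(\kappa)$, the speedup is linear, up to logarithms, for as many as $T/\kappa^{1/3}$ machines. For the hinge loss it extends to $T^{2/3}$ machines. In Corollary 4, with $H,D,\sigma$ fixed, $T$ examples are processed in $T^{1/6}$ rounds instead of $T^{1/4}$.

The results have several limits. The machines communicate in every round, whereas those of [1] communicate once. The comparisons are worst-case in the per-example constant $H$, and minibatching can take fewer rounds when the average loss is much smoother than the individual losses. Operation counts treat vectors as dense, and the constants are large. Finally, the hard function in Theorem 5 is not the loss of a linear predictor, so that theorem does not bound algorithms that read a data matrix.

## 3 Conclusion

For smooth convex losses in high dimension, the norm and the trace of the Hessian together determine the worst-case number of gradient rounds, up to logarithms. That number can be reached with essentially the gradient count of sequential SGD. It remains open whether the arithmetic can also be reduced to $\tilde O(Td)$ when $\tau$ is much larger than $T$.

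## A Standard Tools

A scalar added to or compared with a matrix stands for that multiple of the identity. We write $\|u\|_M^2=u^\top Mu$, and $\|X\|_{L^\ell}=(\mathbf E\|X\|^\ell)^{1/\ell}$ for a random vector $X$. Constants in $O(\cdot)$ are absolute. In error bounds they do not depend on $C_0$ or on the constant $C$ of Appendix C.

**Fact 6** ([20], Theorem 2.1.5) *If $\varphi$ is convex with $H$-Lipschitz gradient, then $\|\nabla\varphi(u)-\nabla\varphi(v)\|^2$ is at most each of*

$$2H\big[\varphi(u)-\varphi(v)-\nabla\varphi(v)\cdot(u-v)\big]\quad\text{and}\quad H\,(\nabla\varphi(u)-\nabla\varphi(v))\cdot(u-v).$$

**Fact 7** *Let $\ell\ge2$.*

*(a) [21] Let $X_1,\dots,X_n$ be independent $N(0,\Sigma)$ vectors, with $\Sigma\preceq1$ and $n\ge\operatorname{tr}\Sigma+\ell$. With probability at least $1-e^{-\ell}$, we have $\|\frac1n\sum_jX_jX_j^\top-\Sigma\|=O(\sqrt{(\operatorname{tr}\Sigma+\ell)/n})$.*

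*(b) [22] Let $X_j$ be independent $d\times d$ matrices with $0\preceq X_j\preceq R$. If $t\ge6\|\sum_j\mathbf EX_j\|$, then $\Pr[\|\sum_jX_j\|\ge t]\le d\,2^{-t/R}$.*

*(c) (Marcinkiewicz–Zygmund) The average $\bar X$ of $s$ independent copies of a Euclidean random vector $X$ satisfies $\|\bar X-\mathbf EX\|_{L^\ell}=O(\sqrt{\ell/s})\,\|X\|_{L^\ell}$.*

*(d) For a fixed matrix $U$ and a standard Gaussian $\xi$, we have $\|U\xi\|_{L^\ell}\le\sqrt\ell\,\|U\|_F$.*

**Fact 8** ([23] with [24]) *An invertible real $n\times n$ matrix can be inverted with $\tilde O(n^3)$ operations in depth $O(\log^2 n)$.*

We also use the following robust estimate of a mean; see [25].

**Lemma 9** *Suppose $\mathbf E\|X-\mathbf EX\|^2\le V$. From $R$ independent batches of $b$ copies of $X$, one can compute, without knowing $V$, a vector within $12\sqrt{V/b}$ of $\mathbf EX$ with probability at least $1-2^{-R}$.*

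**Proof** Call a batch mean good if it is within $4\sqrt{V/b}$ of $\mathbf EX$. Each is good with probability at least $15/16$. Hence more than half are good, except with probability $2^R16^{-R/2}=2^{-R}$.

Among balls centered at a batch mean and containing more than half of the batch means, take a smallest one and return its center. Its radius is at most $8\sqrt{V/b}$, and it contains a good mean. ∎

## B Basic Properties of the Smoothed Cost

The choices in (1) give

$$\lambda\le\mu,\quad H\le\tau\lambda\le K\mu,\quad Hr^2\le\Delta,\quad \frac H{\mu b}\le\frac1{C_0K},\quad \frac{\sigma^2}{\mu b}\le\frac\Delta{C_0K},\quad \frac{r^2}{\rho^2}\le\frac1{8\ln(1+\kappa)}. \tag{3}$$

Let $\tilde w$ minimize $\tilde c$, and write $\operatorname{gap}(w)=\tilde c(w)-\tilde c(\tilde w)$. Let $V(w)$ be the variance of a gradient sample at $w$. Finally, let

$$A(w)=\nabla^2\tilde f(w)=\mathbf E[\nabla^2f^i(w+\rho\xi)].$$

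Then $0\preceq A(w)\preceq H$ and $\operatorname{tr}A(w)\le K\mu$.

**Lemma 10** *For all $w,w'$:*

*(a) $c(w)\le\tilde c(w)\le c(w)+\Delta/16$.*

*(b) $V(w)/(\mu b)\le6(\Delta+\operatorname{gap}(w))/(C_0K)$.*

*(c) $\|A(w')-A(w)\|\le H\|w'-w\|/\rho$.*

*(d) If $\|w'-w\|\le r$, then $A(w')+\mu\preceq2(A(w)+\mu)$.*

**Proof** (a) The first inequality is Jensen's. For the second, the heat equation gives

$$\frac{d}{dt}\mathbf Ef(w+\sqrt t\,\xi)=\tfrac12\mathbf E\operatorname{tr}\nabla^2f^i(w+\sqrt t\,\xi)\le\tau\lambda/2.$$

Integrate from $0$ to $\rho^2$.

(b) Fact 6 and the identity $\nabla f(w^*)=-\lambda w^*$ give

$$\begin{aligned}V(w)&\le2\sigma^2+2\,\mathbf E\|\nabla f^i(w+\rho\xi)-\nabla f^i(w^*)\|^2\\&\le2\sigma^2+4H\big[\tilde f(w)-f(w^*)-\nabla f(w^*)\cdot(w-w^*)\big]\\&\le2\sigma^2+4H\big[\tilde c(w)-c(w^*)\big].\end{aligned}$$

The last bracket is at most $\operatorname{gap}(w)+\Delta/16$ by (a). Now use (3).

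(c) Put $a=(w'-w)/\rho$. The laws of $\xi$ and $\xi+a$ are within total variation distance $\|a\|$. Also $u^\top\nabla^2f^i\,u\in[0,H]$ for every unit vector $u$.

(d) Fix a unit vector $u$, and let $Z=\mu+u^\top\nabla^2f^i(w+\rho\xi)u$. Then $\mu\le Z\le(1+\kappa)\mu$. Change the Gaussian measure and apply Hölder's inequality, with exponent $m=4\ln(1+\kappa)>1$ on the density ratio:

$$\mu+u^\top A(w')u=\mathbf E\big[Ze^{a\cdot\xi-\|a\|^2/2}\big]\le\big((1+\kappa)\mu\big)^{1/m}(\mathbf EZ)^{1-1/m}e^{m\|a\|^2/2}.$$

By (3) and $\mu\le\mathbf EZ$, this is at most $e^{1/4}e^{1/4}\,\mathbf EZ\le2\,\mathbf EZ$. ∎

## C Learning the Curvature from Gradients

**Lemma 11** *Given $y$, one can construct a positive definite matrix $M$ such that, with probability at least $1-1/(16N)$,*

$$3(A(y)+\mu)\preceq M\preceq180(A(y)+\mu). \tag{4}$$

*The construction uses one round of $\tilde O(K+\kappa/K)$ gradients. Constructing $M$, and applying $M$ or $(M+\beta)^{-1}$ to a vector for any $\beta\ge0$, takes $\tilde O(K^2d)$ operations and polylogarithmic depth.*

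**Proof** Write $A=A(y)$ and $P=(A+\mu)^{-1}$. For a large absolute constant $C$, set

$$\ell=\lceil C\ln(dK)\rceil,\qquad n=\lceil CK\ell\rceil,\qquad s=\lceil C\ell^2H/\mu\rceil,\qquad h=\frac{\rho\mu}{CHd\ell}.$$

For independent standard Gaussians $v,\xi$ and an example $i$, define

$$g=\frac{\nabla f^i(y+\rho\xi+hv)-\nabla f^i(y+\rho\xi-hv)}{2h}.$$

Draw $v_1,\dots,v_n$ independently. Let $Y_j$ be the average of $s$ copies of $g$ with $v=v_j$, each using fresh $i$ and $\xi$. This takes $2ns=\tilde O(K+\kappa/K)$ gradients. We will show that

$$S=\mu^2+\frac1n\sum_jY_jY_j^\top$$

approximates $(A+\mu)^2$, and then take an approximate square root.

*Moments of $g$.* We use the Maurey–Pisier rotation [26]. Write $(\rho,h)=\bar\rho(\cos\alpha,\sin\alpha)$ with $0<\alpha<\pi/2$, and put $\xi_t=\xi\cos t+v\sin t$. For each $t$, the vectors $\xi_t$ and $\xi_t'=d\xi_t/dt$ are independent standard Gaussians. Since $\nabla f^i$ is Lipschitz and each $\xi_t$ has a density, almost surely

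$$g=\frac{\alpha}{\sin\alpha}\cdot\frac1{2\alpha}\int_{-\alpha}^{\alpha}\nabla^2f^i(y+\bar\rho\xi_t)\,\xi_t'\,dt.$$

We have $\alpha/\sin\alpha\le\pi/2$, $(\nabla^2f^i)^2\preceq H\nabla^2f^i$ and $\|\nabla^2f^i\|_F^2\le HK\mu$. Jensen's inequality, Lemma 10(c) and Fact 7(d) therefore give

$$\mathbf E[gg^\top]\preceq3H\,\mathbf E[A(y+hv)]\preceq3H(A+\mu),\qquad\|g\|_{L^\ell}\le2\sqrt{\ell HK\mu}. \tag{5}$$

Now decompose $Y_j=Av_j+\zeta_j+\omega_j$, where $\omega_j=Y_j-\mathbf E[Y_j\mid v_j]$.

*The signal.* The Gaussian vectors $PAv_j$ have covariance $(PA)^2\preceq1$, whose trace is at most $\operatorname{tr}A/\mu\le K$. By Fact 7(a), except with probability $e^{-\ell}$,

$$\Big\|\frac1n\sum_jPAv_jv_j^\top AP-(PA)^2\Big\|\le\frac14. \tag{6}$$

*The bias.* We have $\mathbf E[Y_j\mid v_j]=\frac12\int_{-1}^1A(y+thv_j)v_j\,dt$. Lemma 10(c) gives $\|P\zeta_j\|\le\|v_j\|^2/(Cd\ell)$. By Fact 7(d) and Markov's inequality, $\|v_j\|^2\le e^2d\ell$ except with probability $e^{-\ell}$. Outside these events, $\|P\zeta_j\|\le1/8$ for every $j$.

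*The noise.* Conditional on $v_j$, the vector $\omega_j$ is a centered average of $s$ independent terms. By (5) and Fact 7(c), applied conditionally,

$$\mathbf E[P\omega_j\omega_j^\top P]\preceq\frac{3H}{s\mu}\le\frac3C,\qquad\|P\omega_j\|_{L^\ell}=O\Big(\sqrt{\frac{\ell^2HK}{s\mu}}\Big)=O\big(\sqrt{K/C}\big).$$

Thus $\|P\omega_j\|^2\le K$, except with probability $e^{-\ell}$ for each $j$. Apply Fact 7(b) to the independent matrices $P\omega_j\omega_j^\top P\cdot\mathbf 1[\|P\omega_j\|^2\le K]$. Except with a further probability $d\,2^{-n/(64K)}$, we get

$$\Big\|\frac1n\sum_jP\omega_j\omega_j^\top P\Big\|\le\frac1{64}.$$

For large $C$, all these failure probabilities sum to at most $1/(16N)$.

*Combining the three parts.* For a unit vector $u$, the number $\sqrt{u^\top PSPu}$ is the Euclidean norm of

$$\big(\mu Pu,\ n^{-1/2}u^\top PY_1,\ \dots,\ n^{-1/2}u^\top PY_n\big).$$

The eigenvalues of $P(A^2+\mu^2)P$ lie in $[1/2,1]$. If each $Y_j$ is replaced by $Av_j$, then (6) puts the squared norm in $[1/4,5/4]$. The bias and the noise each change the norm by at most $1/8$. Hence $\frac1{16}\preceq PSP\preceq\frac94$. Since the square root is operator monotone,

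$$\tfrac14(A+\mu)\preceq S^{1/2}\preceq\tfrac32(A+\mu). \tag{7}$$

*The square root.* Let $a$ range over the numbers $\mu,2\mu,4\mu,\dots$ that are at most $3(H+\mu)$, and define

$$\phi(x)=\sum_a\frac{ax}{x+a^2}.$$

Then $\phi(x)/\sqrt x=\sum_at_a/(1+t_a^2)$ with $t_a=a/\sqrt x$. This is at most $\sum_a\min\{t_a,1/t_a\}\le4$. For $\sqrt x\in[\mu,\frac32(H+\mu)]$, some $t_a$ lies in $[1,2]$, so the sum is at least $2/5$. By (7), the matrix $M=30\,\phi(S)$ satisfies (4).

*Cost.* If $d\le n$, form all $d\times d$ matrices explicitly and use Fact 8. If $d>n$, let $Y$ have columns $Y_j$, and compute $Y^\top Y$ in $O(n^2d)$ operations. Every matrix we need has the form $a+YUY^\top$ with $a>0$ and $U$ of size $n\times n$. The identity

$$(a+YUY^\top)^{-1}=a^{-1}\big(1-Y(a+UY^\top Y)^{-1}UY^\top\big)$$

reduces each inversion to size $n$. In both cases the cost is $\tilde O(n^2d)=\tilde O(K^2d)$. This also covers forming the $Y_j$, since $\kappa/K\le K^2$. ∎

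## D A Contraction for the Ball Step

Fix $y$, and let $F(p)=\tilde c(p)+\frac\mu2\|p-y\|^2$. Set

$$\theta=\frac1{360},\qquad B=180(H+\mu),\qquad\chi=\frac{\mu}{C_0B},\qquad J=\Big\lceil\frac2\theta\ln\frac1\chi\Big\rceil.$$

By (3), $B/\mu\le360K$, so $J$ is logarithmic in $K$. Every robust estimate below uses Lemma 9 with fresh batches of size $b$ and failure probability at most $1/(16N(J+1))$.

**Algorithm 3** Ball$(y)$

1. Construct $M$ by Lemma 11. Set $p_0=y$, and let $g_0$ be a robust estimate of $\nabla\tilde c(y)$ from gradient samples.
2. For $j=0,\dots,J$:
   - Set $q_j=M(p_j-y)-g_j$. Let $\beta_j^*$ be the least $\beta\ge0$ with $\|(M+\beta)^{-1}q_j\|\le r$.
   - If $\beta_j^*=0$, set $\beta_j=0$. Otherwise find $\beta_j\in[\beta_j^*,\beta_j^*+\chi\mu]$ by bisection.
   - Set $p_{j+1}=y+(M+\beta_j)^{-1}q_j$.
   - If $j<J$, let $h_j$ be a robust estimate of the mean of $\nabla f^i(p_{j+1}+\rho\xi)-\nabla f^i(p_j+\rho\xi)$. Set $g_{j+1}=g_j+(\lambda+\mu)(p_{j+1}-p_j)+h_j$.
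3. Return $p=p_{J+1}$ and $\gamma=\mu/(\mu+\beta_J)$.

When (4) holds, $\mu\preceq M\preceq B$. A positive $\beta_j^*$ then lies between $\max\{0,\|q_j\|/r-B\}$ and $\|q_j\|/r$. We bisect this interval $\lceil\log_2(B/(\chi\mu))\rceil$ times and take the upper endpoint. Thus Ball has polylogarithmic depth and uses $\tilde O(b+K)$ gradients and $\tilde O((b+K^2)d)$ operations.

**Lemma 12** *With probability at least $1-1/(8N)$, the output of Ball$(y)$ has the following two properties.*

*(a) Either $\gamma=1$ or $\|p-y\|\ge r/2$.*

*(b) The residual $e=\nabla\tilde c(p)+\frac\mu\gamma(p-y)$ satisfies*

$$\frac{\|e\|^2}{\mu}=O\Big(\frac{\Delta+\operatorname{gap}(p)}{C_0K}\Big).$$

**Proof** Assume that (4) holds and that all robust estimates succeed. Every $p_j$ lies in the ball of radius $r$ around $y$. On that ball, Lemma 10(d) and $\lambda\le\mu$ give

$$\tfrac12(A(y)+\mu)\preceq\nabla^2F\preceq3(A(y)+\mu),\qquad\text{so}\qquad\theta M\preceq\nabla^2F\preceq M.$$

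Consequently the map $\Gamma(p)=p-M^{-1}\nabla F(p)$ is a contraction on the ball, with constant $1-\theta$ in the norm $\|\cdot\|_M$. This is the contraction of [1, Theorem 17] in the learned norm.

Let $u_j=p_j-M^{-1}g_j$. By the optimality conditions, $y+(M+\beta_j^*)^{-1}q_j$ is the $\|\cdot\|_M$-projection of $u_j$ onto the ball. Its Euclidean distance from $p_{j+1}$ is

$$(\beta_j-\beta_j^*)\,\big\|(M+\beta_j)^{-1}(M+\beta_j^*)^{-1}q_j\big\|\le\chi r. \tag{8}$$

If $\beta_J>0$, the last projection lies on the boundary of the ball. This proves (a).

For (b), define errors $\nu_j$ by $g_j=\nabla F(p_j)+\nu_0+\dots+\nu_j$. For $j\ge1$, let $a_j=\|p_j-p_{j-1}\|_M$. By Fact 6, the sampled gradient difference between $p_j$ and $p_{j-1}$ has second moment at most

$$H\big(\nabla\tilde f(p_j)-\nabla\tilde f(p_{j-1})\big)\cdot(p_j-p_{j-1})\le Ha_j^2.$$

Lemma 9 therefore gives

$$\|\nu_0\|\le12\sqrt{V(y)/b},\qquad\|\nu_j\|\le12\sqrt{H/b}\;a_j\quad(1\le j\le J). \tag{9}$$

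Next, $u_j-u_{j-1}=\Gamma(p_j)-\Gamma(p_{j-1})-M^{-1}\nu_j$. Projection is nonexpansive in $\|\cdot\|_M$. Using (3), (8) and (9), for large $C_0$ we obtain

$$a_{j+1}\le\Big(1-\theta+12\sqrt{\tfrac H{\mu b}}\Big)a_j+2\chi r\sqrt B\le(1-\theta/2)a_j+2\chi r\sqrt B.$$

Since $a_1\le r\sqrt B$, $(1-\theta/2)^J\le\chi$ and $J\chi=O(1)$, it follows that

$$a_{J+1}=O(\chi r\sqrt B),\qquad\sum_{j=1}^Ja_j=O(r\sqrt B). \tag{10}$$

The last update says that $g_J+M(p-p_J)+\beta_J(p-y)=0$. Hence

$$e=\nabla F(p)+\beta_J(p-y)=-M\big(\Gamma(p)-\Gamma(p_J)\big)-\sum_{j=0}^J\nu_j.$$

The first term has norm at most $\sqrt B\,a_{J+1}=O(\mu r/C_0)$. By (9) and (10), the terms with $j\ge1$ contribute $O(r\sqrt{HB/b})$. This is $O(\mu r/\sqrt{C_0})$, because

$$\frac{HB}{\mu^2b}\le\frac{360K}{C_0K}.$$

Recalling that $\mu r^2=256\Delta/K$, and applying Lemma 10(b) to $\nu_0$, we get

$$\frac{\|e\|^2}\mu=O\Big(\frac{\Delta+\operatorname{gap}(y)}{C_0K}\Big).$$

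Finally, $\nabla\tilde c$ is $2H$-Lipschitz, so $\|\nabla\tilde c(p)\|^2\le4H\operatorname{gap}(p)$. Therefore

$$\operatorname{gap}(y)\le\operatorname{gap}(p)+r\|\nabla\tilde c(p)\|+Hr^2\le2\operatorname{gap}(p)+2Hr^2.$$

Since $Hr^2\le\Delta$, this proves (b). ∎

## E Bounding the Error of an Epoch

**Lemma 13** *If $c(w_0)-c(w^*)\le\Delta$, then with probability at least $1/2$ the output $\bar w$ of Epoch$(w_0,\Delta)$ has $c(\bar w)-c(w^*)\le\Delta/8$.*

**Proof** Define the potential

$$\Phi_t=\operatorname{gap}(w_t)+\frac\lambda2\|z_t-\tilde w\|^2.$$

Strong convexity and Lemma 10(a) give $\Phi_0\le2\operatorname{gap}(w_0)\le3\Delta$.

Condition on everything up to and including the call Ball$(y_t)$. Suppose that $\Phi_t\le32\Delta$ and that this call satisfies Lemma 12. Write $g=\nabla\tilde c(p)$. Convexity at $p$, applied towards $w_t$ and $\tilde w$ with weights $1-1/K$ and $1/K$, gives

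$$\operatorname{gap}(p)\le\Big(1-\frac1K\Big)\operatorname{gap}(w_t)+g\cdot(p-y_t)+\frac1K\,g\cdot(z_t-\tilde w). \tag{11}$$

The estimate $\hat g$ is drawn after $p$ and $\gamma$ are fixed. Hence

$$\frac\lambda2\mathbf E\|z_{t+1}-\tilde w\|^2=\frac\lambda2\|z_t-\tilde w\|^2-\frac\gamma K\,g\cdot(z_t-\tilde w)+\frac{\gamma^2}{2\mu}\Big(\|g\|^2+\frac{V(p)}b\Big). \tag{12}$$

Define

$$\Psi=(1-\gamma)\operatorname{gap}(w_t)+\gamma\operatorname{gap}(p)+\frac\lambda2\mathbf E\|z_{t+1}-\tilde w\|^2.$$

Then $\mathbf E\Phi_{t+1}\le\Psi$ and $\gamma\operatorname{gap}(p)\le\Psi$. Add $\gamma$ times (11) to (12), and complete the square using the residual $e$:

$$\Psi\le\Phi_t-\Big[\frac\gamma K\operatorname{gap}(w_t)+\frac\mu2\|p-y_t\|^2\Big]+\frac{\gamma^2}{2\mu}\Big(\|e\|^2+\frac{V(p)}b\Big). \tag{13}$$

The square bracket is at least $\operatorname{gap}(w_t)/K$. This is clear if $\gamma=1$. Otherwise Lemma 12(a) makes it at least $\mu r^2/8=32\Delta/K\ge\Phi_t/K$.

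By Lemmas 10(b) and 12(b), for large $C_0$ the last term of (13) is at most

$$\frac{2^{-16}}K\big(\Delta+\gamma\operatorname{gap}(p)\big)\le\frac{2^{-16}}K(\Delta+\Psi).$$

So (13) first implies $\Psi\le33\Delta$. Substituting this back gives

$$\mathbf E\Phi_{t+1}\le\Phi_t-\frac{\operatorname{gap}(w_t)}K+\frac\Delta N. \tag{14}$$

Let $\mathcal T$ be the first $t<N$ at which $\Phi_t>32\Delta$ or Ball$(y_t)$ fails, and let $\mathcal T=N$ if there is none. Summing (14) up to this stopping time yields

$$\mathbf E\Phi_{\mathcal T}+\frac1K\,\mathbf E\sum_{t<\mathcal T}\operatorname{gap}(w_t)\le4\Delta.$$

By Markov's inequality and Lemma 12, each of the following events has probability at most $1/8$:

- $\Phi_{\mathcal T}>32\Delta$;
- $\frac1N\sum_{t<\mathcal T}\operatorname{gap}(w_t)>\Delta/16$;
- some call to Ball fails.

Outside these events, $\mathcal T=N$, and convexity gives $\operatorname{gap}(\bar w)\le\Delta/16$. Lemma 10(a) adds at most $\Delta/16$ when we pass from $\tilde c$ to $c$. ∎

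## F Proof of Theorem 1 and Its Corollaries

Write $\mathcal E(w)=c(w)-c(w^*)$.

**Lemma 14** *Suppose that one of $R$ given points has $\mathcal E\le\Delta/8$. With probability at least $1-\delta'$, one can select a point among them with $\mathcal E\le\Delta/2$. This takes one round of $O(R^2Kb\log(2R/\delta'))$ gradients.*

**Proof** For two of the points $u,u'$, put $m=\max\{\mathcal E(u),\mathcal E(u'),\Delta/2\}$. Draw $w$ uniformly from the segment between them, and let

$$X=(\lambda w+\nabla f^i(w))\cdot(u-u').$$

Then $\mathbf EX=c(u)-c(u')$. Strong convexity gives $\|u-u'\|^2\le8m/\lambda$. Apply Fact 6 to $\frac\lambda2\|\cdot\|^2+f^i$, whose gradient is $2H$-Lipschitz, to get

$$\mathbf EX^2\le(2\sigma^2+8Hm)\frac{8m}\lambda\le64m^2\Big(\kappa+\frac{\sigma^2}{\lambda\Delta}\Big).$$

For large $C_0$, Lemma 9 with batches of size $Kb$ gives estimates $\hat D(u,u')$ with error at most $m/8$, simultaneously for all pairs with probability $1-\delta'$. Select a point $u$ minimizing the score $\max_{u'}\hat D(u,u')$.

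Let $u^\circ$ be a point of least cost. If $\mathcal E(u')\le\Delta/2$, then $\hat D(u^\circ,u')\le\Delta/16$. Otherwise $\hat D(u^\circ,u')\le\Delta/8-\frac78\mathcal E(u')<0$. So $u^\circ$ has score at most $\Delta/16$.

On the other hand, a point $u$ with $\mathcal E(u)>\Delta/2$ has score at least $\hat D(u,u^\circ)\ge\frac78\mathcal E(u)-\Delta/8>\Delta/16$. Such a point is not selected. ∎

**Proof of Theorem 1** Algorithm 2 has at most $I=1+\lfloor\log_2(\Delta_0/\epsilon)\rfloor$ stages. In each, run $\lceil\log_2(2I/\delta)\rceil$ epochs and apply Lemma 14 with $\delta'=\delta/(2I)$. By Lemma 13, a stage that starts with $\mathcal E(w)\le\Delta$ ends with $\mathcal E(w)\le\Delta/2$, except with probability $\delta/I$. A union bound proves the error guarantee.

An epoch has $512K=\tilde O(\tau^{1/3})$ steps, each of polylogarithmic depth. It uses $\tilde O(Kb+K^2)$ gradients and $\tilde O((Kb+K^3)d)$ other operations. The selection fits within the same bounds. Every stage has $\Delta>\epsilon$, so $Kb=O(T+K)$. The three cost bounds follow. ∎

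**Proof of Corollary 2** Put $\epsilon=G^2/(\lambda T)$ and $a=\epsilon/G$. Replace the loss by

$$L_a(y,t)=\frac1{2a}\int_{-a}^aL(y,t+u)\,du.$$

This function is convex and $G$-Lipschitz, and $0\le L_a-L\le\epsilon/2$. Its derivative is $(L(y,t+a)-L(y,t-a))/(2a)$, which is Lipschitz with constant $G/a=\lambda T$.

The new problem has $\kappa=\tau=T$ and $\sigma\le G$. By strong convexity, its error at $0$ is at most $G^2/\lambda$. One gradient takes $O(d)$ operations and logarithmic depth. Apply Theorem 1 with accuracy $\epsilon/2$. ∎

**Proof of Corollary 3** We use the control variate of [27]. At the start of a stage with current point $u$, compute $\nabla f(u)$ in one round of $m$ gradients. For that stage, replace $f^i(w)$ by

$$f^i(w)-(\nabla f^i(u)-\nabla f(u))\cdot w.$$

This changes neither the average loss nor any Hessian. By Fact 6, the new gradient variance at $w^*$ is at most

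$$\mathbf E\|\nabla f^i(w^*)-\nabla f^i(u)\|^2\le2H\mathcal E(u)\le2H\Delta.$$

So the stage can use $\sigma^2=2H\Delta$, for which $\sigma^2/(\lambda\Delta)=2\kappa$. ∎

**Proof of Corollary 4** Add the regularizer with $\lambda=\epsilon/D^2$, which raises the minimum by at most $\epsilon/2$. We may take $\kappa=\tau=HD^2/\epsilon$, and the error at $0$ is at most $HD^2$. Apply Theorem 1 with accuracy $\epsilon/2$. ∎

## G Proof of Theorem 5: The Cube Root Is Necessary

As in [7, 8], we hide a chain of random directions so that each round reveals only one. Distant queries must also reveal nothing further, which is the role of the wall function in [10]. We need a wall that adds little to the trace.

Rescaling $c$ allows us to choose $\lambda$. In this section let $K$ denote the number in (2), which we may assume is positive. Set

$$n=25K,\qquad\lambda=2/n^2,\qquad\beta=n^{-3},\qquad d_0=\lceil16n^3\ln(8n^2Q)\rceil.$$

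For small enough $c_0$, we have $\kappa\ge21n^2$ and $\tau\ge10n^3+41d_0$. In particular $d_0\le d$. The function $f$ will depend only on the first $d_0$ coordinates, so we work in $\mathbb R^{d_0}$.

Let $v_1,\dots,v_n$ be a uniformly random orthonormal system. Define

$$t_1(w)=n-v_1\cdot w,\qquad t_j(w)=(v_{j-1}-v_j)\cdot w\quad(j\ge2),\qquad W(w)=\sqrt{1+\beta\|w\|^2},$$

$$\psi(u)=\begin{cases}2&u\le1,\\2+(u-1)^2/4&1\le u\le3,\\u&u\ge3,\end{cases}\qquad m_j=W\,\psi(t_j/W),\qquad f=\sum_{j=1}^nm_j^2.$$

Note that $m_j\ge\max\{t_j,2W\}$, and that $m_j=2W$ whenever $t_j\le W$.

**Lemma 15** *The function $f$ satisfies assumptions 1 and 2.*

**Proof** The gradient of $f$ is locally Lipschitz, so it suffices to bound the Hessian almost everywhere. We have $\|\nabla W\|^2\le\beta$ and $0\preceq\nabla^2W\preceq\beta/W$.

Put $a_j=\nabla t_j$, $u=t_j/W$ and $k(u)=\psi(u)-u\psi'(u)$. Then $0\le k\le2$, with $k=0$ for $u\ge3$. Also $0\le\psi'\le1$, while $\psi''=1/2$ on $(1,3)$ and vanishes elsewhere. Differentiating gives

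$$\nabla m_j=\psi'(u)a_j+k(u)\nabla W,$$

$$\nabla^2m_j=\frac{\psi''(u)}W(a_j-u\nabla W)(a_j-u\nabla W)^\top+k(u)\nabla^2W.$$

The last matrix is positive semidefinite, and it vanishes unless $m_j\le3W$. Therefore

$$0\preceq\nabla^2(m_j^2)=2\nabla m_j\nabla m_j^\top+2m_j\nabla^2m_j\preceq10\,a_ja_j^\top+82\beta.$$

Since $\sum_ja_ja_j^\top\preceq4$ and $\|a_j\|^2\le2$, we conclude that

$$0\preceq\nabla^2f\preceq41\le\kappa\lambda,\qquad\operatorname{tr}\nabla^2f\le20n+82d_0/n^2\le\tau\lambda.\qquad∎$$

**Lemma 16** *If $|v_K\cdot w|<W(w)/2$, then $c(w)-c(w^*)>(c(0)-c(w^*))/\kappa$.*

**Proof** Let $\Sigma=\sum_{j\le K}m_j(w)$. The $t_j$ telescope, so $\Sigma\ge n-v_K\cdot w\ge n-W/2$. Also $\Sigma\ge2W$. Together these give $\Sigma\ge4n/5$, and hence

$$c(w)\ge\Sigma^2/K\ge16n.$$

The point $w^\circ=\sum_j(n-j)v_j$ has $t_j=1$ for all $j$, and $\|w^\circ\|^2\le n^3$. At this point $m_j^2=4W^2\le8$. Thus $c(w^*)\le c(w^\circ)\le9n$, and $c(w)-c(w^*)\ge7n$.

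Finally, $c(0)-c(w^*)\le c(0)\le n^2+4n$, while $\kappa\ge21n^2$. ∎

**Proof of Theorem 5** Let $f_j$ be obtained from $f$ by replacing every term of index greater than $j$ with $4W^2$. It depends only on $v_1,\dots,v_j$. Suppose that

$$|v_l\cdot w|<W(w)/2\qquad\text{for all }l\ge j. \tag{15}$$

Then $t_l(w)<W(w)$ for all $l>j$, so $f=f_j$ on a neighborhood of $w$.

Simulate the algorithm by answering its round-$j$ queries with $f_j$. Treat its output as a query of round $K$. In this simulation, a round-$j$ query $w$ depends only on $v_1,\dots,v_{j-1}$ and on the algorithm's randomness. Given these, each $v_l$ with $l\ge j$ is uniform on the unit sphere of a subspace of dimension at least $d_0/2$.

Since $W(w)>\sqrt\beta\,\|w\|$, the spherical cap bound gives

$$\Pr\big[|v_l\cdot w|\ge W(w)/2\big]\le2e^{-d_0\beta/16}\le\frac1{4n^2Q}.$$

There are at most $n^2Q$ pairs consisting of a query and an index $l$. So with probability at least $3/4$, condition (15) holds for every query of every round $j\le K$.

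On this event, induction on the rounds shows that the simulation coincides with the true run on $f$. Its output also satisfies the hypothesis of Lemma 16. By averaging, some fixed orthonormal system makes the algorithm fail with probability at least $3/4$. Lemma 15 shows that the resulting problem is admissible. ∎
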